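\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\tP}{\mathtt{P}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Gradient Flow Realizes Every Computable Implicit Bias,\\ Including Minimum Description Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gradient flow on an ordinary neural network can find the shortest program that fits its training data. The network repeats one convolutional ReLU layer of constant width. Its parameters start as independent Gaussians, and all of them are trained on the hinge or logistic loss, without regularization. For every computable rule that selects an interpolating classifier, the flow reaches the classifier selected by that rule with probability at least $c>0$, once the depth is polynomial in the size of the data and the running time of the rule. The constant $c$ does not depend on the data, the sample size or the input length. Applied to the minimum description length rule, this gives test error $O(|\tP|/n)$ on $n$ examples labelled by any program $\tP$. For example, from $n$ random integers between $1$ and $N$ labelled by primality, a constant number of runs of gradient flow yields a network with error $O(1/n)$. The theorem also shows that the success probability of a single run cannot tend to one. On noisy data, it gives benign overfitting with constant probability.
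\end{abstract}

\section{Introduction}

A network that can fit arbitrary labels generalizes only if training selects a good interpolator. Chatterjee and Sudijono \cite{CS24} proved that one selection rule works whenever the labels come from a short program: choose the interpolating ReLU network of minimum description length (MDL). Their theorem offers no way to find this network except exhaustive search, and they pose the problem of showing that gradient-based training typically returns networks of low complexity. This is a question about \emph{implicit bias}, the rule by which training chooses among the interpolators. We answer it for gradient flow on weight-tied convolutional networks. The flow selects the MDL interpolator with probability bounded away from zero, uniformly over datasets. It does the same for every other computable selection rule, so the probability is also bounded away from one.

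\subsection{Main Results}

Our network is a one-dimensional convolutional ReLU network with $w$ channels and kernel size three. It pads its input to length $m$, applies the same layer $2m$ times, averages over positions and takes a linear readout. It has $3w^2+5w$ parameters, whatever the value of $m$. No weight is frozen, set to zero or chosen by hand. Section \ref{sec:model} gives the definitions. A \emph{learning rule} is any program that takes a training set and a test input and returns a label.

\begin{theorem}[Thm.~\ref{thm:main}, simplified]
\label{thm:main_simp}
Fix a sufficiently large width $w$. For every learning rule $\tA$ there is a constant $c>0$ with the following property. Let $S$ be a dataset of odd size which $\tA$ interpolates. Let $m$ be large, and at least a fixed polynomial in the size of $S$, the input length and the running time of $\tA$. Then with probability at least $c$ over the Gaussian initialization, the network reached by gradient flow at time $m$ classifies every input exactly as $\tA$ does. For the hinge loss, this network is a global minimizer and the flow stops there.
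\end{theorem}

The architecture does not depend on $\tA$. Thus a single loss landscape contains a basin of attraction for each rule that is fast enough, and the Gaussian measure of the basin does not shrink as the problem grows. Choosing the rule that searches for the shortest consistent program gives a generalization theorem.

\begin{theorem}[Thm.~\ref{thm:gen}, simplified]
Let an i.i.d.\ sample of odd size $n$ be labelled by a program $\tP$ of $|\tP|$ bits, and let $m$ be large enough. Run gradient flow from $O(\ln(1/\delta))$ independent Gaussian initializations and keep the network that does best on $n$ further examples. With probability $1-\delta$, its test error is
\[
O\left(\frac{|\tP|+\ln(1/\delta)}{n}\right).
\]
\end{theorem}

Here $\tP$ is an arbitrary program for a universal machine. For primality of a random integer in $[N]=\{1,\dots,N\}$ the error is $O(1/n)$, compared with $O((\ln N)/n)$ for the MDL network of \cite{CS24}. The restarts cannot be dropped. With constant probability, the flow fits the same data and is wrong on almost every new input (Corollary \ref{cor:bad}). The results carry over to gradient descent, and to stochastic gradient descent with any batch size, in the limit of small step size (Corollary \ref{cor:discrete}).

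The proof of Theorem \ref{thm:main_simp} faces two difficulties. First, random weights are never exact, and every neuron disturbs its neighbors. We deal with this by carrying real numbers in single neurons whose surroundings are switched off. Second, gradient flow moves continuously and only downhill, so it cannot use a gradient step as an instruction to write to memory. We exhibit a region in which the loss has a steady slope along eight parameters, which then act as a \emph{clock}. As the clock advances, it switches on a sequence of nested potential wells in a second direction, the \emph{memory}. Each well is tilted to the left or right by one statistic of the training set. The flow slides into finer and finer wells, until the digits of the memory determine the training set. The forward pass then decodes them and runs $\tA$, and the loss drops abruptly.

\subsection{Related Work}

\paragraph{Implicit Bias of Gradient Flow}
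For linear and homogeneous models, gradient methods are biased towards large margin \cite{SHN18,LL20,CB20}. In other settings the bias is not described by any norm \cite{RC20}, or by any nontrivial function of the parameters \cite{VS21}. Theorem \ref{thm:main_simp} goes beyond excluding particular descriptions. For our architecture, a property of the learned classifier that holds with probability tending to one must be shared by all computable interpolation rules.

\paragraph{Low Complexity Assumptions in Learning}
The counting argument behind MDL bounds is due to \cite{BEHW87}. Besides \cite{CS24}, guarantees for small interpolating networks appear in \cite{HHV24}, and \cite{Mus26} relates weight norm to Kolmogorov complexity. Experiments suggest that random networks favor simple functions \cite{VCL19,MRVL25}, and \cite{BHN24,MW26} prove that random networks conditioned on interpolation can generalize. These theorems concern global minimizers of a complexity measure, or posterior samples. The position paper \cite{EHS26} lists as open whether networks favor all short programs and what follows for optimization methods.

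\paragraph{Gradient Methods as Universal Learners}
The closest results are those of Abbe and Sandon \cite{AS20}, who show that stochastic gradient descent can emulate any efficient learning algorithm, and of \cite{AKM21}, who treat larger batches. The idea of storing the training set in the weights, and running the algorithm in the forward pass, comes from this work. Both papers build the architecture and the initial weights for the purpose. Abbe and Boix-Adser\`a \cite{AB22} ask whether regular architectures and initializations can be universal, and give obstructions for fully connected networks. Goel, Kakade, Kalai and Zhang \cite{GKKZ22} observe that a recurrent convolutional network can draw a learning algorithm at random with constant probability, and we use this observation. Their shared weights come from a specially constructed finite set and are frozen. Only an added memory layer, of the size of the dataset and initialized at zero, is trained. All of these emulations use discrete steps of a prescribed size. We are not aware of an earlier universality theorem for gradient flow on a training loss, even with a designed initialization.

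\paragraph{Computation in Networks and Dynamical Systems}
Recurrent networks with exact weights simulate Turing machines \cite{SS95}, and convolutional networks simulate cellular automata \cite{Gil19}. Weight-tied convolutional networks are used in practice to learn algorithms \cite{KS16,SBG21}. Iterated sawtooth maps are a familiar tool for ReLU networks \cite{Tel16}. Storing bits in modulated potential wells, and driving a computation by a weak constant force, are ideas from the physics of computation \cite{Lan61,Ben82}.

\section{Defining the Network and Its Training}
\label{sec:model}

\paragraph{The network}
Inputs are binary strings, padded to length $m$ with a blank token $\square$. The parameter $\theta$ consists of matrices $W_{-1},W_0,W_1\in\R^{w\times w}$ and vectors $b,v,E_0,E_1,E_\square\in\R^w$. With $\sigma(z)=\max(z,0)$, put $h_0(i)=E_{x_i}$ for $i\in[m]$, and
\begin{align*}
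h_{l+1}(i)&=\sigma\big(W_{-1}h_l(i-1)+W_0h_l(i)+W_1h_l(i+1)+b\big),\qquad h_l(0)=h_l(m+1)=0,\\
f_\theta(x)&=\frac1m\sum_{i=1}^m v\cdot h_{2m}(i).
\end{align*}
The network classifies by the sign of $f_\theta$. At initialization the coordinates of $\theta$ are independent centered Gaussians. Their variances are positive and may depend on $w$, but not on $m$. We call the positions $i$ \emph{cells} and the layers \emph{steps}. A neuron is \emph{off} if its preactivation is negative, in which case its value and its gradient are exactly zero.

\paragraph{Gradient flow}
For a dataset $S=(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, let
\[
L(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_if_\theta(x_i)\big),\qquad \ell(z)=\sigma(1-z)\quad\text{or}\quad\ell(z)=\ln(1+e^{-z}).
\]
Gradients are computed by backpropagation with $\sigma'(0)=0$. Let $\mathcal DL(\theta)$ be the convex hull of all limits of $\nabla L(\theta')$ as $\theta'\to\theta$, including $\nabla L(\theta)$ itself. A \emph{gradient flow} is an absolutely continuous curve with $\dot\theta\in-\mathcal DL(\theta)$ almost everywhere. The set $\mathcal DL$ contains the Clarke subdifferential, so the usual subgradient flows are included. Backpropagation satisfies the chain rule almost everywhere along absolutely continuous curves, whatever values in $[0,1]$ are used for $\sigma'(0)$ \cite{BP21}. Hence
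\begin{equation}
\label{eq:energy}
\frac{d}{dt}L(\theta(t))=-|\dot\theta(t)|^2\quad\text{for almost every }t.
\end{equation}
Flows exist locally because $\mathcal DL$ is upper semicontinuous with compact convex values \cite{AC84}, and globally by \eqref{eq:energy}. They need not be unique. Our results hold for all of them.

\paragraph{Learning rules}
Fix a universal Turing machine that simulates other machines with polynomial overhead. A \emph{learning rule} is a program $\tA$ whose input is an integer $k$, a finite set $S$ of labelled strings, and a string $x$. Let $\tA_k(S)(x)$ be its output if it returns $\pm1$ within $k$ steps, and $+1$ otherwise. A dataset is passed to $\tA$ as a set, in sorted order.

\paragraph{Conventions}
Throughout,
\[
k=\lfloor m^{1/C_0}\rfloor,\qquad M=k^{40},
\]
where the absolute constant $C_0\geq240$ is fixed in Section \ref{sec:layout}. We will choose a small absolute constant $\delta_0$, then a reference parameter $\theta^*$, then a small $\e>0$, and finally take $m$ large. Constants in $O(\cdot)$ may depend on $w$ and $\theta^*$, but not on $\e$, $m$ or the data. The notation $o(1)$ refers to $m\to\infty$, uniformly in the data.

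\section{Encoding a Loss Landscape by a Convolutional Network}
\label{sec:encoding}

This section defines $\theta^*$ and describes $f_\theta$ for all $\theta$ in a neighborhood of it. Formulas for neurons specify the weights of $\theta^*$, and their right sides refer to the previous step. Weights that are not mentioned are zero, and unused channels have bias $-1$. The construction uses a finite number $w_0$ of channels.

\subsection{Cellular automata}

Consider a cellular automaton in which the next state of a cell is a function of the triple formed by its own state and those of its neighbors. One state, written $0$, is the \emph{vacuum}. It fills cells $0$ and $m+1$, and the triple $(0,0,0)$ has image $0$. For each triple $\nu=(a,b,c)$ whose image is not $0$, we use a pair of channels $\sigma(z_\nu),\sigma(z_\nu-1)$, where
\begin{equation}
\label{eq:pair}
z_\nu(i)=3\big(I_a(i-1)+I_b(i)+I_c(i+1)\big)-7.
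\end{equation}
For $q\ne0$, the \emph{indicator} $I_q$ is the sum, over the pairs with image $q$, of the first channel minus the second. We put $I_0=1-\sum_{q\neq 0}I_q$. The three tokens are states. Each has one more pair, with bias $-1$ and no inputs, which its embedding sets to $(2,1)$.

\begin{lemma}
\label{lem:automaton}
Suppose that the weights are within $2\e$ of $\theta^*$ and that all other channels are $O(1)$. Then after any positive number of steps, the pair of the correct triple in each non-vacuum cell equals $(2,1)+O(\e)$, and all other pairs are off. If the other channels have been off throughout, every neuron has gradient $O(1)$ with respect to $\theta$, uniformly in the number of steps.
\end{lemma}

\begin{proof}
Suppose that the indicators are within $0.01$ of their correct values. Then $z_\nu$ is close to $2$ for the correct triple and below $-0.8$ for the others. At $\theta^*$ the two members of a pair have the same incoming weights, so at $\theta$ their preactivations differ by $1+O(\e)$. The new indicators are therefore within $O(\e)$ of their correct values, and errors do not accumulate.

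At $\theta^*$, the Jacobian of a step reads only differences of pairs, and it changes both members of each pair equally. So the product of two consecutive Jacobians vanishes. At $\theta$ this product has $\ell^\infty$ operator norm $O(\e)$, and the gradient is bounded by a geometric series.
\end{proof}

\subsection{Heads and tiles}

A \emph{head} is a single neuron which moves through the vacuum and carries a real number. We describe heads that move right. Heads that move left are their mirror images, with separate channels and separate tiles.

A \emph{tile} is a state $g$ of the automaton which persists as long as both neighbors are vacuum. A \emph{starter} is a state which disappears after one step. Neither affects the vacuum next to it. A \emph{track} is a starter followed by tiles in every second cell. The head channel is
\[
H(i)=\sigma\Big(-1+2I_{\mathrm{starter}}(i-1)+\sum_{g,c}a_{g,c}N_{g,c}(i-1)\Big),
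\]
and a head with $H=1+z$ has \emph{value} $z$. Values will stay in $[-0.1,1.1]$. An ordinary tile $g$ comes with a continuous piecewise linear function $\varphi$ on this interval, and with channels
\[
N_{g,c}(i)=\sigma\big(H(i-1)-c+20(I_g(i)-1)\big),\qquad c\in\{\tfrac14,\tfrac12\}\cup\{1+z:z\text{ is a kink of }\varphi\}.
\]
The coefficients are chosen so that $-1+\sum_ca_{g,c}\,\sigma(1+z-c)=1+\varphi(z)$. We also subtract $20H(i-1)$ from the preactivations of the pair which keeps a tile alive. So a head erases each tile that it meets, and two steps later it has moved two cells and has value $\varphi(z)$. A head which meets no tile disappears.

With $\clip(z)=\min(1,\sigma(z))$, we use tiles for the functions
\begin{gather*}
0,\qquad z_0,\qquad z,\qquad 1-z,\qquad |z-\tfrac12|,\qquad Z(z)=2\dist\big(500z+\tfrac14,\mathbb Z\big),\\
R_0(z)=\clip(5z-1),\qquad B(z)=\clip(5z-2),\qquad R_1(z)=\clip(5z-3).
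\end{gather*}
The first is the \emph{reset} tile. The sawtooth $Z$ has slopes $\pm1000$. Its \emph{laps}, or intervals of linearity, have length $0.001$ and are mapped onto $[0,1]$. The points $0.3$ and $0.7$ are centers of increasing laps, so $Z(0.3)=Z(0.7)=\frac12$. The constant $z_0$ is a fixed point of $Z$ in $(0.1,0.3)$.

\paragraph{Ideal values}
The pair of an isolated tile obeys an affine recursion whose linear part has square $O(\e)$. It therefore converges to a fixed point. A head moves one cell per step, so it cannot disturb a tile before reaching it. Hence a tile at its fixed point acts on the value of the head by a scalar piecewise linear map, which depends only on $\theta$ and on the type of the tile. (The tile in front of a head contributes $O(\e)$ to $H$. We count this as part of the map of that tile, and not as part of the value.) The values, slopes and kinks of this map are within $O(\e)$ of those of $\varphi$, and its derivative in $\theta$ is $O(1)$. The \emph{ideal values} along a track are obtained by composing these maps, starting from the fixed point of the reset map. They are functions of $\theta$ alone.

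\paragraph{The clock tile}
One tile for left-moving heads $H'$ is special. It has a single channel
\[
N_g(i)=\sigma\big(2+10(H'(i+1)-1)+(I_g(i)-1)/\delta_0\big),
\]
with coefficient $a_g=1$, and it is used only after reset tiles. The \emph{clock parameters} are the four entries of $W_0$ inside the pair which keeps this tile alive, the two biases of that pair, and its two readout weights, which we set to $(1,-1)$. Let $(h^+,h^-)$ be the fixed point of the pair. Put $I=h^+-h^-$, and let $F=v^+h^++v^-h^-$ be its contribution to $mf_\theta$. Both depend only on the clock parameters.

At $\theta^*$, differentiating the fixed point equation gives $\nabla I=\pm(2,1,1)$ in the three parameters entering $h^\pm$. The gradient $\nabla F$ is the same, with further entries $(2,1)$ for the readout. So $\nabla I\cdot\nabla F=12$ and $|\nabla F|^2=17$. Fix $\delta_0<10^{-3}$ so small that, whenever the clock parameters are within Euclidean distance $\delta_0$ of $\theta^*$,
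\begin{equation}
\label{eq:clockgeom}
11<\nabla I\cdot\nabla F<13,\qquad|\nabla F|<5,
\end{equation}
the indicator of the tile stays within $4\delta_0$ of $1$, and two steps of its recursion contract by a factor of at least $16$.

\paragraph{Meeting tiles}
A \emph{gadget} consists of a right-moving track and a left-moving track, whose heads arrive together at a meeting tile $g$. Write $z=H(i-1)-1$ and $z'=H'(i+1)-1$. An ordinary meeting tile has the output channel
\begin{equation}
\label{eq:output}
o(i)=\sigma\big(z+2z'-2.2+20(I_g(i)-1)\big),
\end{equation}
with readout weight $-1$. So $z'$ near $0$ switches the output off, and $z'$ near $1$ makes it approximately $\sigma(z-0.2)$. A second kind of meeting tile feeds two \emph{amplifiers} $o_\pm$, with readout weights $\pm1$:
\begin{equation}
\label{eq:amp}
\begin{aligned}
t_+(i)&=\sigma\big(2+5(z'-0.8)+5(z-1)+20(I_g(i)-1)\big), & o_+(i)&=\sigma\big(2o_+(i)-1+t_+(i)\big),\\
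t_-(i)&=\sigma\big(\tfrac32+5(z'-0.6)-5z+20(I_g(i)-1)\big), & o_-(i)&=\sigma\big(3o_-(i)-1+t_-(i)\big).
\end{aligned}
\end{equation}
All other convolution weights leaving $o_\pm$ equal $-1$, so a large amplifier cannot switch on another neuron. If $z=1$, then $o_+$ grows exponentially when $z'>0.8$. If $z=0$, then $o_-$ grows exponentially when $z'>0.6$. If $z'<0.55$, both die out within a bounded number of steps, for every $z\in[0,1]$.

\subsection{The gadgets}

\paragraph{Queries}
Identify a string $x$ of length at most $k$ with the integer whose binary expansion is $1x$. A \emph{query} consists of a sign $\pm$ and a set
\[
X_{p,r,a}=\{x:\ x\equiv r \bmod p,\ \text{and bit $a$ of $x$ is }1\},
\]
where $p$ is one of the first $k^3$ primes, $0\le r<p$ and $0\le a\le k$. Its \emph{answer} is $1$ if $\pm\sum_iy_i\mathbf 1\{x_i\in X_{p,r,a}\}\geq1$, and $0$ otherwise. By Lemma \ref{lem:recover}, the set $S$ can be recovered from the answers in polynomial time.

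Put $J=\lceil\log_2(8k^2)\rceil$, and let $K$ be $J$ times the number of queries, so that $K\le k^8$ for large $k$. The integers $j=0,\dots,K-1$ are called \emph{levels}. The queries are assigned to the levels divisible by $J$. Let
\[
b_j=2^{J-(j\bmod J)},\qquad \beta_j=\begin{cases}1&\text{if }J\mid j,\\ b_j&\text{otherwise.}\end{cases}
\]
These numbers satisfy
\begin{equation}
\label{eq:weights}
b_{j-a}\le2^a\beta_j\qquad(1\le a\le j).
\end{equation}

\paragraph{Memory and ramps}
We name the following ideal values.
\begin{itemize}
\item A right-moving head which passes the tile $z_0$ and then a row of tiles $Z$ takes the values $u_{-k},u_{-k+1},\dots$. Thus $u_j$ is its value after $k+j$ tiles $Z$.
\item A left-moving head has the value $s=(I-1)/\delta_0+O(\e)$ after the clock tile.
\item For $0\le e\le2K$, write $e$ with $J'=\lceil\log_2(2K+1)\rceil$ binary digits, most significant first. The \emph{ramp} $r_e$ is obtained from $s$ by applying $R_0$ or $R_1$ according to these digits.
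\item The value $\psi$ is obtained from $r_{2K}$ by applying $K'=kK$ tiles $B$.
\end{itemize}

\paragraph{The layout}
Write $[\varphi(u_j),r_e]$ for the gadget with an ordinary meeting tile whose heads have these two ideal values. The following objects will be placed near the right end of the array.
\begin{itemize}
\item $M^2$ isolated clock tiles.
\item For every level $j$, $4b_j$ \emph{walls} $[\,|u_j-\frac12|,r_{2j}]$ and $\beta_j$ \emph{tilts} $[u_j,r_{2j+1}]$.
\end{itemize}
The following, which depend on the input $x$, will be placed near the left end.
\begin{itemize}
\item For every query whose set contains $x$, $4k$ \emph{probes} at its level $j$. They are $[1-u_j,r_{2j+1}]$ if its sign is $+$, and $[u_j,r_{2j+1}]$ if its sign is $-$.
\item One \emph{final gadget}, with the meeting tile \eqref{eq:amp}. Its left-moving head carries $\psi$. Its right-moving head carries the output of the decoder, which we describe next.
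\end{itemize}

\paragraph{The decoder}
The decoder is a Turing machine which is given $k$ and $x$, and receives the bits $B(u_{-k}),\dots,B(u_{K-1})$ one at a time. It skips the leading zeros and the first $1$, and reads a self-delimiting code for a learning rule $\tA$. Of the remaining bits it reads only those at query levels. It treats them as answers, recovers $S$, and computes $\tA_k(S)(x)$.

At many points $\theta$ the numbers $B(u_j)$ are not close to $0$ or $1$, and we must contain the resulting errors. So the decoder is a second automaton, with its own pairs of channels. Its rules may read the first automaton, but not conversely. When the first automaton announces the arrival of a head, they may also read $H(i-1)-1$ and $2-H(i-1)$ as indicators. A large multiple of the first automaton's indicators is subtracted from these pairs, so that they are off outside the cells which that automaton marks as enabled. The difference of any pair lies in $[-O(\e),1+O(\e)]$, whatever its bounded inputs are. So the decoder's neurons are always $O(1)$. If the bits that it reads are within $O(\e)$ of $0$ or $1$, it computes correctly, by the proof of Lemma \ref{lem:automaton}.

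Its output $Y$ is the difference of one further pair, which clips the indicator of the label $+1$. It is held in an enabled tile $g$ with the single channel $N_g(i)=\sigma(2+10(H(i-1)-1)+20(I_g(i)-1)+Y(i))$, which gives a newly started head the value $Y$.

\subsection{Proof of encoding}
\label{sec:layout}

It remains to make the first automaton build the layout. We use the standard facts that a cellular automaton can simulate Turing machines, count steps in real time, and make all cells of a segment change state simultaneously \cite{Wak66}.

In the first step, each blank cell between two blanks becomes vacuum. The remaining cells start two \emph{controllers}, one at each end. Each end sends a messenger to the other at unit speed, and each controller learns $m$ from the time of arrival. The messenger from the left has crossed the input, so its neurons depend slightly on $x$. We keep this dependence out of the right controller by the following rule. The messenger moves into a vacuum cell ahead of it and leaves vacuum behind. When the cell ahead belongs to the right controller, both cells become vacuum. That controller keeps a spare cell at its frontier and notices its loss. None of its active neurons ever has the messenger among its inputs.

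Each controller then writes its part of the layout in placeholder states. At a prescribed \emph{launch} step, the placeholders turn into starters and tiles, and all other cells become vacuum. Distinct gadgets are separated by vacuum.

Just before the launch, the left controller runs the decoder next to the start of the final gadget. It delivers each bit by building and firing a separate track, which begins with $K^2$ reset tiles. This takes $D_0$ steps, where $D_0$ is a fixed polynomial in $k$. Put $D=k(D_0+K')$. Every track in the layout begins with at least $D$ reset tiles, except the one carrying $Y$, which consists of the tile holding $Y$ followed by at least $D$ tiles $B$. The lengths and the launch are chosen so that the outputs \eqref{eq:output} appear exactly at step $2m$, when the amplifiers have run for $k+O(1)$ steps.

Apart from waiting, all of this takes time and space polynomial in $k$, with an absolute exponent. Fix $C_0$ larger than this exponent. This completes the definition of $\theta^*$, which depends on neither $m$ nor $\tA$.

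Let $\cN$ be the open set where the clock parameters are within distance $\delta_0$ of $\theta^*$, every other parameter is within $2\e$, and $s\in(-0.05,1.05)$. Call an error \emph{negligible} if it is at most $2^{-D/2}$.

\begin{proposition}
\label{prop:encoding}
The following hold for large $m$, for $\theta\in\cN$, and for $x$ of length at most $k$.
\begin{enumerate}
\item[(a)] At step $2m$, all neurons are off except possibly the isolated clock tiles, the outputs of the walls, tilts and probes, and the amplifiers. The amplifiers are off if $\psi\le0.52$.
\item[(b)] The contribution of the clock tiles, walls and tilts, and its gradient, are exactly the same for all $x$.
\item[(c)] Each isolated clock tile contributes $F$ to $mf_\theta(x)$, with negligible error in value and gradient. After its initial reset tiles, each head in the layout has its ideal value up to a negligible error. The same holds for its gradient if the earlier ideal values are at least $2^{-k}$ from all kinks. A head carrying a ramp always has gradient $O(6^{J'})$.
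\item[(d)] If the decoder computes correctly, the head carrying $Y$ arrives with value $\mathbf 1\{\tA_k(S)(x)=1\}+O(\e)$ and gradient $O(1)$. Up to a negligible error, this value depends on $x$ only through $\tA_k(S)(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We continue the induction of Lemma \ref{lem:automaton}. By the formulas above, a channel attached to a tile is off, with a fixed margin, unless the tile and its heads are present. A head has $H\in[0.9,2.1]$ and erases the next tile whatever its value. The clock parameters change an indicator by at most $4\delta_0$, which is inside these margins. The decoder is bounded and off outside the enabled cells, and the amplifiers only inhibit. So the automaton and the positions of the heads evolve as they do at $\theta^*$. This gives (a). Part (b) follows from the rule for the messenger, since vacuum cells are exactly zero.

Until the decoder is started, gradients are $O(1)$ by Lemma \ref{lem:automaton}. At the launch they are therefore at most $e^{O(D_0)}$. After $l$ further steps, a tile is within $O(2^{-l})$ of its fixed point, and its gradient is within $e^{O(D_0)}2^{-l}$ of the gradient of that fixed point. The reset map has slope $O(\e)$, so after $D$ reset tiles the head satisfies the same bounds with $l=D$. The remaining $O(K')$ tiles multiply errors by at most $e^{O(K')}$. Away from kinks, the actual and ideal heads meet exactly the same slopes. Since $e^{O(D_0+K')}2^{-D}$ is negligible, this proves the first three claims of (c). The last holds because $R_0$ and $R_1$ have slopes at most $6$. Part (d) follows in the same way, because $B$ has slope $O(\e)$ near $0$ and near $1$.
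\end{proof}

The same argument shows that the heads delivered to the decoder have their ideal values up to $e^{O(K)}2^{-K^2}=o(1)$.

\section{A Basin of Attraction for Every Learning Rule}
\label{sec:flow}

Fix a learning rule $\tA$. In this section $S$ has $n\le k$ points with inputs of length at most $k$, the classifier $\tA_k(S)$ interpolates $S$, and $\gamma_0:=\sum_iy_i\geq1$.

\subsection{The initial set}

The point $z_0$ is a repelling fixed point of $Z$, and both $(0.1,0.3)$ and $(0.7,0.9)$ contain laps. So there are points arbitrarily close to $z_0$ whose first iterates lie in these two intervals and spell $0\cdots01$, followed by the code of $\tA$. Change one coefficient $a_{g,c}$ of the tile $z_0$ by less than $\e/2$, so that $u_{-k}$ is such a point. Call this coefficient the \emph{seed weight}, and the resulting parameter $\theta^{\tA}$. By continuity there is $\e_{\tA}\in(0,\e/2)$, independent of $m$, such that the same code is spelled whenever the non-clock parameters are within $2\e_{\tA}$ of $\theta^{\tA}$.

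Let $U$ be the set of points in the open cube of half-side $\e_{\tA}$ around $\theta^{\tA}$ at which
\begin{equation}
\label{eq:U}
u_0\in(0.35,0.65),\qquad \dist(u_{-j},\text{kinks})>900^{-j}+k^{-2}\quad(2\le j\le k).
\end{equation}
Here and below, kinks and laps are those of the map of the tile $Z$ at $\theta$. The set $U$ is open and does not depend on the data.

\begin{lemma}
\label{lem:volume}
For large $m$, the set $U$ fills at least a quarter of the cube.
\end{lemma}

\begin{proof}
Choose $\theta$ uniformly in the cube, and condition on every parameter except the seed weight. This fixes the map of the tile $Z$. The value $u_{-k}$ is an affine function of the seed weight, with slope bounded away from zero. So it is uniform on an interval whose length is bounded below independently of $m$. Apply Lemma \ref{lem:LY}.
\end{proof}

\subsection{The forces}

Put $\alpha_i=\ell'(y_if_\theta(x_i))/\ell'(0)\geq0$ and $\gamma=\sum_i\alpha_iy_i$. Up to the constant factor $|\ell'(0)|/(mn)$, the velocity $-\nabla L$ equals
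\[
V=\sum_{i=1}^n\alpha_iy_i\,\nabla\big(mf_\theta(x_i)\big).
\]
Call $\theta\in\cN$ \emph{regular at level $j$} if $u_{-k},\dots,u_{j-1}$ are more than $k^{-3}$ from all kinks, and all outputs of levels above $j$ are off on all training inputs. This is an open condition. Let $\Delta_l$ be the product of the slopes at $u_{-k},\dots,u_{l-1}$, and put $\xi=\nabla u_j/\Delta_j$. The chain rule gives $\nabla u_{l+1}/\Delta_{l+1}=\nabla u_l/\Delta_l+O(1/|\Delta_{l+1}|)$. Summing,
\begin{equation}
\label{eq:parallel}
\nabla u_l=\Delta_l\,\xi+O(1)\quad(l\le j),\qquad \tfrac13\le|\xi|=O(1).
\end{equation}
The lower bound comes from the coordinate of the seed weight. The vector $\xi$ involves only parameters of right-moving heads and their tiles. So it is orthogonal to $\nabla F$, and to the gradient of every ideal value of a left-moving head.

\begin{lemma}
\label{lem:force}
Let $\theta$ be regular at level $j$, and suppose that $\max_i\alpha_i\le3\gamma$. Apart from the contribution of the amplifiers,
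\begin{equation}
\label{eq:force}
V=\gamma\big(M^2\nabla F+\mu\xi+\omega\big),\qquad \mu=\sum_{l=0}^j\mu_l\Delta_l,\qquad|\omega|\le M.
\end{equation}
If $\gamma>0$, the number $\mu_l$ is a sum of three terms.
\begin{enumerate}
\item[(a)] The walls contribute at most $4.04\,b_l$ in absolute value. They contribute zero if $|u_l-\frac12|<0.2-O(\e)$. If $r_{2l}=1+O(\e)$ and $|u_l-\frac12|>0.2+O(\e)$, they contribute at least $3.9\,b_l$, with the sign of $\frac12-u_l$.
\item[(b)] The tilts contribute at most $1.01\,\beta_l$ in absolute value.
\item[(c)] At a query level, the probes contribute at most $4.04\,k\sum_i\alpha_i/\gamma$ in absolute value.
\end{enumerate}
If $r_{2l+1}=1+O(\e)$ and $u_l\in(0.28,0.72)$, the tilts contribute $-(1+O(\e))\beta_l$, and the probes of a query $(\pm,X)$ contribute
\begin{equation}
\label{eq:probe}
\pm(1+O(\e))\,\frac{4k}{\gamma}\sum_i\alpha_iy_i\mathbf 1\{x_i\in X\}.
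\end{equation}
\end{lemma}

\begin{proof}
By Proposition \ref{prop:encoding}(c) and \eqref{eq:parallel}, a gadget $[\varphi(u_l),r_e]$ with positive output contributes
\[
-(\varphi'(u_l)+O(\e))\,\Delta_l\,\xi+O(6^{J'})
\]
to $\nabla(mf_\theta)$. Otherwise it contributes zero. There are at most $k^{11}$ gadgets and $k$ examples, and $6^{J'}=O(k^{24})$. So the remainders, together with the negligible errors, give $|\omega|\le M$. By Proposition \ref{prop:encoding}(b), each wall and tilt is multiplied by exactly $\gamma$ when we sum over the examples, even at its kinks. This gives (a) and (b), and (c) is the triangle inequality. Under the last hypothesis all tilts and probes of level $l$ have positive output. The factor $\varphi'(u_l)+O(\e)$ is then determined by the weights alone, so it is the same for all examples. This gives \eqref{eq:probe}.
\end{proof}

We will use these estimates on open sets where $\nabla F$, $\xi$ and $\Delta_l$ are continuous. The conclusions are preserved by limits and convex combinations, so they hold for all of $\mathcal DL(\theta)$.

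\subsection{The clock}

Consider a gradient flow started in $U$. Use the time variable $\tau=|\ell'(0)|\gamma_0t/(mn)$, and write a prime for $d/d\tau$. Initially $s=O(\e)$, all ramps are $O(\e)$, and $\theta$ is regular at level $0$. Let $\tau_1$ be the first time at which $\psi=\frac12$, or $\theta$ leaves $\cN$, or $\theta$ is regular at no level. We will show that the first alternative occurs.

Before $\tau_1$ the amplifiers are off, so $f_\theta=O(M^2/m)$ and $\alpha_i=1+O(M^2/m)$. Since $m\geq M^6$, Lemma \ref{lem:force} gives
\begin{equation}
\label{eq:ode}
\theta'=M^2\nabla F+\mu\xi+\omega,\qquad|\omega|\le2M,
\end{equation}
where a common factor $\gamma/\gamma_0=1+o(1)$ has been absorbed into $\mu$.

Say that a ramp is \emph{down} if it is $O(\e)$ and \emph{up} if it is $1+O(\e)$. For $e<2K$, let $\zeta_e$ be the ideal value obtained from $s$ by applying the digits of the longest common prefix of $e$ and $e+1$. \emph{Window $e$} is the set of times at which $\zeta_e\in[0.45,0.55]$.

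\begin{lemma}
\label{lem:clock}
We have $\tau_1\le\delta_0/(10M^2)$. Up to time $\tau_1$, the non-clock parameters move by $O(M^{-1/2})$, and $\theta$ stays in a compact subset of $\cN$ that does not depend on $m$. The windows are intervals which occur in increasing order, and each completed window has length at least $1/(10M^3)$. From the start of window $e$, the ramps $r_0,\dots,r_e$ are up. Until its end, all later ramps are down.
\end{lemma}

\begin{proof}
By \eqref{eq:clockgeom}, \eqref{eq:ode} and $\nabla s\cdot\xi=0$, we have $10M^2/\delta_0\le s'\le14M^2/\delta_0$. If $s\geq0.9$, then $\psi=1+O(\e)$. This bounds $\tau_1$. The clock parameters therefore move by at most $(5M^2+2M)\tau_1<0.6\,\delta_0$.

The coefficient $\mu$ can be exponentially large, so for the other parameters we use the energy identity. Let
\[
\Psi=\frac{mn\,(\ell(0)-L)}{|\ell'(0)|\,\gamma_0}-M^2F,\qquad g=\theta'-M^2\nabla F=\mu\xi+\omega.
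\]
Expanding $\ell$ at $0$ and using Proposition \ref{prop:encoding} gives $|\Psi|\le M$. By \eqref{eq:energy} and $\xi\cdot\nabla F=0$,
\[
\Psi'=|\theta'|^2-M^2\nabla F\cdot\theta'=|g|^2+M^2\,\omega\cdot\nabla F.
\]
Hence $\int_0^{\tau_1}|g|^2=O(M)$. The Cauchy--Schwarz inequality gives $\int_0^{\tau_1}|g|=O(M^{-1/2})$.

Both $R_0$ and $R_1$ send values near $0$ to $O(\e)$ and values near $1$ to $1+O(\e)$. For $e<e'$, let $z$ be the common value before the first differing digit. If $z\geq0.45$ then $r_e$ is up, and if $z\le0.55$ then $r_{e'}$ is down. In particular, if one ramp is not down, then all earlier ramps are up.

When $\zeta_e\in(0.1,0.9)$, every tile of the prefix is in the interior of its increasing part. As in \eqref{eq:parallel},
\begin{equation}
\label{eq:rampgrad}
\nabla\zeta_e=\Delta'\xi',\qquad|\xi'|=O(1),\qquad\xi'\cdot\xi=0,\qquad\xi'\cdot\nabla F=\nabla s\cdot\nabla F,
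\end{equation}
where $\Delta'\in[1,6^{J'}]$ is the product of the slopes. Thus $M^2\le\zeta_e'\le M^3$ in this range. So $\zeta_e$ crosses $[0.45,0.55]$ at most once, and it needs time at least $1/(10M^3)$ to do so. Together with the previous paragraph, this proves the claims about the windows.
\end{proof}

\subsection{The memory}

The \emph{target} of level $j$ is $0.7$ if $j$ is the level of a query with answer $1$, and $0.3$ otherwise.

\begin{lemma}
\label{lem:memory}
At time $\tau_1$ we have $\psi=\frac12$. Moreover, $u_{-k},\dots,u_{K-2}$ are at least $k^{-2}/2$ from all kinks, and each $u_j$ with $0\le j<K$ is within $0.01$ of its target.
\end{lemma}

\begin{proof}
Until the end of window $0$, only the walls of level $0$ can have positive output. They are off as long as $|u_0-\frac12|<0.19$. The force on the non-clock parameters is then $O(M^22^{-D/2})$, so $u_0$ changes by $o(1)$.

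Let \emph{stage $j$} run from the start of window $2j$ to the start of window $2j+2$, or until $\tau_1$ if $j=K-1$. We show by induction that at the start of stage $j$ we have $|u_j-\frac12|<0.16$, and that during this stage $u_j\in[0.29,0.71]$ and $\theta$ is regular at level $j$.

As long as $\theta$ is regular at level $j$, equation \eqref{eq:ode} and $|\Delta_j|\geq990^k$ give
\[
u_j'=\Delta_j^2|\xi|^2\Big(\mu_j+\sum_{l<j}\mu_l\frac{\Delta_l}{\Delta_j}+o(1)\Big).
\]
At a query level $b_l\geq8k^2$. So at every level, the tilts and probes together contribute at most $1.02\,b_l$, and $|\mu_l|\le5.1\,b_l$. By \eqref{eq:weights}, the sum over $l<j$ is at most
\[
5.1\,\beta_j\sum_{a\geq1}(2/990)^a<0.02\,\beta_j
\]
in absolute value. The direction of motion is therefore decided by level $j$.

Throughout stage $j$ the ramp $r_{2j}$ is up. If $|u_j-\frac12|>0.2+O(\e)$, the walls dominate the other terms, and $u_j$ moves towards $\frac12$. So $u_j$ stays in $[0.29,0.71]$.

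From the start of window $2j+1$, the ramp $r_{2j+1}$ is up as well. Suppose that $|u_j-\frac12|<0.2-O(\e)$, so that the walls are off. If the target is $0.3$, then the probes contribute at most $o(1)$ by \eqref{eq:probe}, and $\mu_j\le-0.9\,\beta_j$. If the target is $0.7$, then $\beta_j=1$, and the probes contribute at least $3.9$, because $\gamma_0\le k$. In both cases $u_j$ moves towards its target at speed at least $990^k$. By Lemma \ref{lem:clock}, it comes within $O(\e)$ of the target before window $2j+1$ ends. It stays there for the rest of the stage, and so $u_{j+1}=\frac12+O(\e)$.

Until the end of window $2j+1$, all ramps of higher levels are down. After that, the only one which can rise during stage $j$ is $r_{2j+2}$. The walls that it controls remain off, because $u_{j+1}=\frac12+O(\e)$. So all outputs above level $j$ are off, with a fixed margin, and the next stage starts as required.

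It remains to check the distances to the kinks. Since $u_j\in[0.29,0.71]$, the value $u_{j-1}$ stays in the middle half of its lap, and by continuity it cannot change lap. If $j\geq1$, this is the lap centered at its target. Going backwards, the same holds for $u_{j-2},\dots,u_0$, and $u_{-1}$ also stays in the middle half of its lap. The inverse of the map on a lap contracts by a factor of $990$ and is Lipschitz in the non-clock parameters. So for $2\le a\le k$, the value $u_{-a}$ has moved by at most $990^{-a}+O(M^{-1/2})$ since time $0$, while the kinks have moved by $O(M^{-1/2})$. By \eqref{eq:U}, its distance to the kinks is still at least $k^{-2}/2$.

Thus regularity cannot fail first, and by Lemma \ref{lem:clock} neither can membership in $\cN$. Hence $\psi=\frac12$ at time $\tau_1$. The ramp $r_{2K}$ is then not down, so all windows have been completed.
\end{proof}

\subsection{The final descent}

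\begin{proposition}
\label{prop:final}
For large $m$, every gradient flow started in $U$ satisfies $\tA_k(S)(x)\,f_{\theta(t)}(x)\geq\frac12$ for all $x$ of length at most $k$ and all $t\in[m,e^m]$. For the hinge loss, the flow is constant from time $m$ on, and $L=0$ there.
\end{proposition}

\begin{proof}
Return to the original time, and let $t_1\le m/2$ correspond to $\tau_1$. Let $\mathcal B$ be the ball of radius $2^{-K'}$ around $\theta(t_1)$. The functions $u_j$ have Lipschitz constants $e^{O(K)}$, and $K'=kK$. So by Lemmas \ref{lem:clock} and \ref{lem:memory}, every point of $\mathcal B$ is regular at level $K-1$, and the decoder receives the code of $\tA$ and the correct answers. We work in the part of $\mathcal B$ where $0.4<\psi<0.9$.

An amplifier is a chain of ReLUs with positive weights and negative biases, so it is the ReLU of an affine function of its input. By \eqref{eq:amp} and Proposition \ref{prop:encoding}, every $x$ with $\tA_k(S)(x)=\pm1$ satisfies
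\begin{equation}
\label{eq:margin}
\pm f_\theta(x)=\lambda_\pm\,\sigma(\psi-\psi_\pm)+O(M^2/m).
\end{equation}
Here $\lambda_\pm$ and $\psi_\pm$ depend only on $\theta$, and
\[
\psi_+=0.8+O(\e),\qquad\psi_-=0.6+O(\e),\qquad1.9^k\le\lambda_+\le2.1^k,\qquad\lambda_-\geq2.9^k.
\]
Since $\tA_k(S)$ interpolates, \eqref{eq:margin} gives the margins $y_if_\theta(x_i)$.

If $\psi\le0.7$, then $\alpha_i=1+o(1/n)$ on positive examples and $\alpha_i\le1+o(1/n)$ on negative ones. So $\gamma\geq\frac12$. If $\psi>0.7$, every negative example has a margin which exceeds that of every positive example by at least $2^k$. So $\gamma\geq\frac12\max_i\alpha_i$. In both cases Lemma \ref{lem:force} applies. Moreover, $\gamma\geq\frac14$ as long as some training margin is below $1$.

By the chain rule, the gradient of an active amplifier term, multiplied by $y_i$, is a positive multiple of $\nabla\psi+O(k)$. Hence, for some $\chi\geq0$,
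\[
V=\gamma\big(M^2\nabla F+\mu\xi+\omega\big)+\chi\big(\nabla\psi+O(k)\big),\qquad|\mu|\le e^{O(K)}.
\]
The function $\psi$ satisfies \eqref{eq:rampgrad} with $\Delta'\geq4^{K'}$. It follows that
\[
\nabla\psi\cdot V\geq\gamma\,4^{K'}+\tfrac12\chi|\nabla\psi|^2,\qquad|V|\le\gamma e^{O(K)}+2\chi|\nabla\psi|\le3^{-K'}\,\nabla\psi\cdot V.
\]
So $\psi$ is nondecreasing, and the flow travels at most $3^{-K'}$ before $\psi$ reaches $0.9$. In particular it stays in $\mathcal B$ until then. While some training margin is below $1$, we have $\dot\psi\geq1$. At $\psi=0.85$ all margins exceed $1$. Hence there is a time $t_2\le t_1+1\le m$ at which all training margins are at least $1$.

There is a positive example, so \eqref{eq:margin} gives $\lambda_+\sigma(\psi-\psi_+)\geq1-o(1)$ and $\psi>0.7$ at time $t_2$. By \eqref{eq:margin} again, $\tA_k(S)(x)f_\theta(x)\geq1-o(1)$ for all $x$. For the hinge loss, $L=0$ at time $t_2$, and the flow stops by \eqref{eq:energy}.

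For the logistic loss, when $\psi\in[0.85,0.9)$ every $\alpha_i$ is at most $2\exp(-1.9^k/25)$, and so $\dot\psi\le e^{-2m}$. Thus $\psi<0.9$ up to time $e^m$. On $[t_2,e^m]$ the negative examples have total loss $o(1)$, and the positive examples have equal margins up to $o(1)$. Since $L$ is nonincreasing, these margins remain at least $1-o(1)$. The claim follows from \eqref{eq:margin}.
\end{proof}

\section{Gradient Flow Generalizes on Data from Short Programs}
\label{sec:gen}

We can now state and prove the main theorem.

\begin{theorem}
\label{thm:main}
There are absolute constants $w_0$ and $C_0$ such that for every $w\geq w_0$ and every learning rule $\tA$, there are $c>0$ and $m_0$ with the following property. For each $m\geq m_0$ there are open sets $U^+$ and $U^-$ of parameters, each of Gaussian measure at least $c$, such that the following holds with $k=\lfloor m^{1/C_0}\rfloor$.

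Let $S$ be any dataset of at most $k$ points, with inputs of length at most $k$, which is interpolated by $\tA_k(S)$. If $\pm\sum_iy_i>0$, then every gradient flow started in $U^\pm$ satisfies
\[
\tA_k(S)(x)\,f_{\theta(t)}(x)\geq\tfrac12\qquad\text{for all $x$ of length at most $k$ and all }t\in[m,e^m].
\]
For the hinge loss, the flow stops at a point of zero loss by time $m$.
\end{theorem}

\begin{proof}
Take $U^+=U$. The Gaussian density is bounded below on the cube, which does not depend on $m$. So Lemma \ref{lem:volume} bounds the measure of $U^+$ from below, and Proposition \ref{prop:final} gives the conclusion.

For $U^-$, let the code of a rule include a flag which tells the decoder to negate all labels before running the rule, and to negate the result. Apply the first case to the flagged rule and the dataset with negated labels. Then replace $v$ by $-v$. This is an isometry which negates $f_\theta$ and preserves the Gaussian measure.
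\end{proof}

The condition $\sum_iy_i\ne0$ holds whenever $n$ is odd. We now define the MDL rule. Let $q=\lfloor k^{1/a}\rfloor$ for a large absolute constant $a$. Each program defines a classifier, by running it for $q$ steps and returning $+1$ if it has not produced a label. The rule lists the programs of at most $\log_2q$ bits in order of length, and uses the first one which fits $S$. If $n$ and the input lengths are at most $q$, it finishes within $k$ steps.

\begin{theorem}
\label{thm:gen}
For $w\geq w_0$ there are constants $c,C>0$ with the following property. Let $\tP$ be a program of $|\tP|$ bits which labels each string of length at most $d$ within $T$ steps. Let $n$ be odd, let $x_1,\dots,x_n$ be i.i.d.\ from any distribution on these strings, and put $y_i=\tP(x_i)$. Let $m\geq(2^{|\tP|+1}ndT)^C$ and $\delta\in(0,\frac12)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$ over the data, there is a set of initializations of Gaussian measure at least $c$ from which every gradient flow has, at time $m$, test error at most
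\[
\frac{(|\tP|+1)\ln2+\ln(1/\delta)}{n}.
\]
\item[(b)] Run gradient flow up to time $m$ from $\lceil c^{-1}\ln(1/\delta)\rceil$ independent initializations. Choose the network with the fewest errors on $n$ fresh examples. With probability at least $1-3\delta$, its test error is at most $C(|\tP|+\ln(1/\delta))/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $C$ large, $q$ exceeds $2^{|\tP|}$, $n$, $d$ and $T$. So $\tP$ is on the list, and the MDL rule selects a program of at most $|\tP|$ bits. There are fewer than $2^{|\tP|+1}$ such programs. One with test error above $r$ fits the data with probability at most $e^{-nr}$. A union bound and Theorem \ref{thm:main} give (a).

For (b), let $R$ be the number of runs. With probability at least $1-\delta$, one of them starts in the set from (a). By the multiplicative Chernoff bound, with probability at least $1-\delta$, the test error and the validation error of each run are each at most twice the other plus $O(\ln(2R/\delta)/n)$. Comparing the chosen run with the good one gives the bound.
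\end{proof}

The next corollary shows that a single run does not generalize with high probability, however simple the program and however large the sample.

\begin{corollary}
\label{cor:bad}
In the setting of Theorem \ref{thm:gen}(a), let the inputs be uniform on $[N]$. With probability at least $1-\delta$ over the data, there is also a set of initializations, of Gaussian measure at least a constant $c'>0$, from which every gradient flow at time $m$ fits the data and has test error at least
\[
1-\frac{(|\tP|+1)\ln2+\ln(1/\delta)}{n}-\frac nN.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the rule which returns the training label on each training input, and the opposite of the MDL prediction elsewhere.
\end{proof}

\begin{corollary}
\label{cor:discrete}
In the setting of Theorem \ref{thm:main}, fix $S$ and an initialization in $U^\pm$. Run gradient descent with step size $\eta$, or stochastic gradient descent with independent uniformly sampled batches of any size. As $\eta\to0$, the probability that iterate $\lceil m/\eta\rceil$ agrees with $\tA_k(S)$ on all inputs of length at most $k$ tends to one.
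\end{corollary}

\begin{proof}
Stop the iterates when they leave a large ball containing all the flows above. The gradients are bounded on this ball. So the linearly interpolated paths are uniformly Lipschitz in the time $t=\eta\times(\text{number of iterations})$. The accumulated sampling noise is a martingale of variance $O(\eta)$ on $[0,m]$, for fixed $m$. By Doob's inequality it tends to zero uniformly, in probability. Since $\mathcal DL$ is upper semicontinuous and convex valued, every limit of such paths is a gradient flow \cite{AC84}. Each flow has margin at least $\frac12$ at time $m$ on the finitely many inputs concerned, and $f_\theta(x)$ is continuous in $\theta$.
\end{proof}

\section{Examples}

\begin{example}[Prime numbers]
Let the inputs be uniform on $[N]$, written in binary and labelled by primality. A fixed program computes the labels in time polynomial in $\ln N$ \cite{AKS04}. So Theorem \ref{thm:gen} applies with $m$ polynomial in $n$ and $\ln N$, and gives test error $O(1/n)$ at any fixed confidence level. Calling every number composite has error about $1/\ln N$. Hence $n\gg\ln N$ examples suffice for the trained network to be right on most primes and on most composites. The bound of \cite{CS24} needs $n\gg(\ln N)^2$.
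\end{example}

\begin{example}[The MDL network]
The MDL network of \cite{CS24} can be computed, by listing descriptions in order of length until one interpolates. For binary labels this is a learning rule. By Theorem \ref{thm:main}, gradient flow on a sufficiently deep network reproduces its classifications with constant probability.
\end{example}

\begin{example}[Parities]
Let $2d+1$ uniform points of $\{0,1\}^d$ be labelled by the parity of an unknown set of coordinates. With probability at least $1-2^{-d}$, Gaussian elimination identifies the set. So for $m$ polynomial in $d$, gradient flow learns the parity exactly with constant probability. The sets of parameters which compute the $2^d$ parities are disjoint, so all but $2^{d/2}$ of them have measure at most $2^{-d/2}$. A typical parity thus occupies exponentially small volume and has a basin of constant volume. In particular, the theorem is not explained by the initialization having guessed the target.
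\end{example}

\section{Extension to Noisy Data}

Theorem \ref{thm:main} makes no assumption about the origin of the labels. On noisy data, the bounds of \cite{CS24,HHV24} for minimal interpolators do not tend to zero. Gradient flow can interpolate and still recover the clean labels.

\begin{theorem}
For $w\geq w_0$ there are $c,C>0$ such that the following holds. In the setting of Theorem \ref{thm:gen}, let the inputs be uniform on $[N]$, and flip each label independently with probability $\rho<\frac12$. With probability at least $1-\delta-n^2/N$ over the data, there is a set of initializations of Gaussian measure at least $c$ from which every gradient flow at time $m$ fits all the noisy labels, and disagrees with $\tP$ on a fraction at most
\[
\frac{2\big(\sqrt{|\tP|}+\sqrt{\ln(4/\delta)}\big)}{(1-2\rho)\sqrt n}+\frac nN
\]
of the inputs.
\end{theorem}

\begin{proof}
With probability at least $1-n^2/N$ the inputs are distinct. Consider the rule which returns the training label on each training input. Elsewhere it uses the program $p$ on the MDL list which minimizes its training error plus $\sqrt{|p|/n}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the training error of every program $p$ is within $\sqrt{|p|/n}+\sqrt{\ln(4/\delta)/n}$ of its expectation. This expectation is $\rho+(1-2\rho)r$, where $r$ is the fraction of inputs on which $p$ disagrees with $\tP$. Comparing the selected program with $\tP$ bounds $r$ by the first term of the display. The training inputs account for the second term. Now apply Theorem \ref{thm:main}.
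\end{proof}

\section{Discussion}

For weight-tied convolutional networks, Theorem \ref{thm:gen} and Corollary \ref{cor:bad} answer the question of whether training finds simple interpolators. It does so often enough that a constant number of runs matches the MDL principle, on every program. It also fails with constant probability, and neither more data nor more depth removes these failures. A theorem which gives high probability for a single run must therefore use something more, such as growing width, limited depth, noise or explicit regularization.

\paragraph{Limitations}
The constant $c$ is extremely small, and $w_0$ and $C_0$ are large. We do not claim that the basins found here are the ones visited in practice. The finest wells have exponentially small width, so following the flow requires many bits of precision, and Corollary \ref{cor:discrete} gives no useful bound on the number of iterations. High precision is unavoidable with a fixed number of parameters, since those parameters must identify one of $2^d$ parities. For the MDL rule, the depth is exponential in $|\tP|$, because the rule itself is an exhaustive search. We also exclude exactly balanced labels, for which the clock does not start.

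The proof uses convolution and the ReLU to separate neurons exactly. It is open whether the theorem holds for fully connected recurrent networks, for transformers, or for smooth activations. It would also be interesting to compare the measures of the basins of different rules, and in particular to learn whether the basins that generalize come to dominate as the width grows.

\appendix

\section{Miscellaneous Results}

The first lemma is a form of group testing by residues; compare \cite{EGH07}.

\begin{lemma}
\label{lem:recover}
Let $k\geq3$. Let $S$ have at most $k$ points, with inputs of length at most $k$, and suppose that equal inputs have equal labels. Then the set $S$ can be computed from the answers to the queries in time polynomial in $k$.
\end{lemma}

\begin{proof}
For each prime $p$, residue $r$ and sign $y$, the $k+1$ answers are the bits of an integer $x$. If $x>0$ and $x\equiv r\bmod p$, say that $p$ \emph{votes for} $(x,y)$. The difference of two distinct inputs has at most $k+1$ prime factors. So for any $x$, all but $k(k+1)$ of the primes separate $x$ from every training input other than $x$. Such a prime votes for $(x,y)$ if and only if $(x,y)\in S$. Since $k^3>2k(k+1)$, the set $S$ consists of the pairs which receive a majority of the votes.
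\end{proof}

The second uses the variation inequality of Lasota and Yorke \cite{LY73}.

\begin{lemma}
\label{lem:LY}
Let $\tilde Z$ be a piecewise linear map of $[-0.1,1.1]$ whose values, slopes and kinks are within $O(\e)$ of those of $Z$. Let $u_{-k}$ be uniform on an interval whose length is bounded below, and put $u_{j+1}=\tilde Z(u_j)$. For small $\e$ and large $k$, the conditions \eqref{eq:U} hold with probability at least $\frac14$.
\end{lemma}

\begin{proof}
The map has $1200$ kinks, its slopes are at least $990$ in absolute value, and its laps, including the two partial laps at the ends, have length at least $1/2100$. For a density $\phi$ and a lap $X$, the total variation of $\phi\mathbf 1_X$ is at most twice the variation of $\phi$ on $X$, plus $\frac2{|X|}\int_X\phi$. Pushing forward by $\tilde Z$ divides this by at least $990$. So if $V_j$ is the total variation of the density of $u_j$, then
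\[
V_{j+1}\le\frac{2}{990}V_j+\frac{4200}{990},\qquad\text{and hence}\qquad V_{-j}\le5+400^{\,j-k}\,V_{-k}.
\]
A density is bounded by half its total variation. The second condition of \eqref{eq:U} therefore fails with probability at most
\[
\sum_{j=2}^k1200\,V_{-j}\,\big(900^{-j}+k^{-2}\big)\le0.01+o(1).
\]
The variable $u_{-1}$ lies in the full laps. Each of them contains an interval of relative length $0.3+O(\e)$ which is mapped into $(0.35,0.65)$, and each has length less than $0.0011$. So the first condition holds with probability at least $0.3-O(\e)-0.0011\,V_{-1}\geq0.29$.
\end{proof}

\end{document}
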